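\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{conv}[theo]{Convention}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\gB}{\mathsf{B}}
\newcommand{\gD}{\mathsf{D}}
\newcommand{\gW}{\mathsf{W}}

\begin{document}
\title{Collapse and polynomial separation of depth-first equilibria on threshold trees: a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error randomized evaluation of read-once trees of arbitrary shape. Ito and Suzuki proved that on every AND--OR tree, randomized depth-first algorithms have the same equilibrium as the directional algorithms of Saks and Wigderson. They proposed extending this collapse to majority and threshold trees. We determine all sets of unweighted threshold gates to which it extends. The collapse holds for every tree of majority gates of odd fan-in, with an explicit recursion for the equilibrium, and it persists when AND, OR and parity gates are placed above such trees. For every set of threshold gates that consists neither of AND and OR gates alone nor of majority gates alone, the two equilibria differ by a polynomial factor on some trees. We also let each gate choose the order of its children adaptively. This restores the collapse for all trees of symmetric gates of fan-in at most three, but a polynomial gap remains for a certain finite set of threshold gates.

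Keywords: threshold tree, majority tree, depth-first algorithm, directional algorithm, randomized complexity.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

A read-once tree $T$ has a Boolean gate at each internal node and a distinct variable at each leaf. An algorithm finds the value of the root by querying leaves, and its cost is the number of queries. The \emph{zero-error randomized complexity} of $T$ is the equilibrium value
\begin{equation}\label{eq:R}
R(T)=\min_A\max_\omega \mathrm{cost}(A,\omega).
\end{equation}
Here $A$ ranges over distributions on decision trees computing $T$, $\omega$ ranges over assignments, and the cost is an expectation. We ask how this value changes when $A$ must respect the structure of $T$.

\begin{conv}
Every gate is a nonconstant symmetric Boolean function. For $k,l\ge1$ with $k+l\ge3$, the \emph{threshold gate of type $(k,l)$} has $k+l-1$ inputs. It has value 1 if at least $k$ inputs are 1, and value 0 if at least $l$ inputs are 0. It is an OR gate if $k=1$, an AND gate if $l=1$, and a \emph{majority gate} if $k=l$. Thus majority gates have odd fan-in. A \emph{$\cG$-tree} is a tree of any shape whose gates belong to the set $\cG$. We write $|T|$ for the number of leaves.
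\end{conv}

\begin{defi}\label{defi:classes}
We use four classes of randomized algorithms.
\begin{enumerate}
\item \textbf{(DF)} A decision tree is \emph{depth-first} if, after its first query below a node $v$, it stays below $v$ until the value of $v$ is determined, and makes no further query below $v$. The class DF consists of all distributions on such decision trees.
\item \textbf{(dir)} A \emph{directional} algorithm fixes an order of the children of each node. It evaluates a node by recursively evaluating the children in that order until the node is determined. The class dir consists of all distributions on directional algorithms.
\item \textbf{(RDA)} An \emph{RDA}, a randomized directional algorithm in the sense of Saks and Wigderson \cite{SW}, is a member of dir whose orders at different nodes are independent.
\item \textbf{(RLA)} A \emph{randomized local algorithm} (RLA) draws, independently at each node, a decision tree for the gate at that node. It answers each query of this decision tree by recursively evaluating the child, and stops work on a node once its value is determined.
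\end{enumerate}
Restricting \eqref{eq:R} to a class $\cX$ gives $R_\cX(T)$. We write $d=R_{\mathrm{RDA}}$ and $d_\loc=R_{\mathrm{RLA}}$.
\end{defi}

The inclusions among the classes give
\begin{equation}\label{eq:chain}
R\le R_\DF\le R_\dir\le d,\qquad R_\DF\le d_\loc\le d.
\end{equation}
A decision tree for an AND or OR gate is just an order. Hence RDA and RLA are two natural extensions of the same class of algorithms on AND--OR trees. Our starting point is the following theorem.

\begin{theo}[Ito and Suzuki \cite{IS}]\label{theo:IS}
Every AND--OR tree satisfies $R_\DF(T)=R_\dir(T)=d(T)$.
\end{theo}

The first inequality of \eqref{eq:chain} does not collapse. Vereshchagin \cite{Ve} gave an AND--OR tree with $R<d$, and Amano \cite{Am} obtained a polynomial gap.

For threshold trees, previous work has concentrated on $R$. On the complete ternary majority tree of height $h$, uniformly random orders cost $(8/3)^h$, whereas $R=O(2.65^h)$ \cite{MNS}. Leonardos \cite{Le} bounded $R$ from below on uniform threshold trees and computed the cost of uniformly random orders there. Ben Daniel \cite{BD} recently proved $R(T)\ge |T|^{0.7537}$ for all threshold trees. These results do not decide whether Theorem~\ref{theo:IS} extends to majority or threshold trees, a direction proposed at the end of the introduction of \cite{IS}.

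\subsection{Our goal: The extent of the collapse}

We first enlarge the family of trees in Theorem~\ref{theo:IS}. Let $e_j$ denote the $j$th elementary symmetric polynomial. A value $i$ of a gate is \emph{isolated} if no two inputs at Hamming distance one both give the value $i$. AND, OR, parity and exact-count gates of any fan-in have an isolated value.

\begin{theo}[Collapse]\label{theo:collapse}
\hspace{1em}
\begin{enumerate}
\item Suppose that every gate of $T$ is AND, OR, NOT, parity or majority, and that no AND or OR gate lies below a majority gate. Then $R_\DF(T)=R_\dir(T)=d(T)$.
\item If all gates are majority gates, this value is given by the following recursion. A leaf has value $1$. A node whose $2k-1$ children have values $r=(r_1,\dots,r_{2k-1})$ has value
\[
e_1(r)-\frac{e_{k+1}(r)}{e_k(r)}.
\]
\item If every gate of $T$ has fan-in at most three or has an isolated value, then $R_\DF(T)=d_\loc(T)$.
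\end{enumerate}
\end{theo}

For two equilibria $E$ and $E'$, we say that \emph{$E\ll E'$ over $\cG$} if, for some $\delta>0$, there are arbitrarily large $\cG$-trees with $E'(T)\ge|T|^\delta E(T)$. Our main theorem classifies all sets of threshold gates.

\begin{theo}[Dichotomy]\label{theo:dichotomy}
Let $\cG$ be a set of threshold gates.
\begin{enumerate}
\item If $\cG$ contains only AND and OR gates, or only majority gates, then $R_\DF(T)=R_\dir(T)=d(T)$ for every $\cG$-tree $T$.
\item In every other case, $d_\loc\ll R_\dir$ over $\cG$. Consequently $R_\DF\ll R_\dir$ and $R_\DF\ll d$ over $\cG$.
\end{enumerate}
\end{theo}

The two theorems might suggest that the collapse fails only because orders are fixed in advance, and that $R_\DF=d_\loc$ on all threshold trees. This is false as well.

\begin{theo}\label{theo:local}
There is a finite set of threshold gates over which $R_\DF\ll d_\loc$ and $R_\dir\ll d$.
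\end{theo}

The exponents $\delta$ depend on the gates, and we do not estimate them.

\subsection{Technical obstacles}

The proof of Theorem~\ref{theo:IS} rests on an observation of Saks and Wigderson: one RDA is optimal both for root value 0 and for root value 1. At an AND gate this is easy, because the order is irrelevant when the value is 1. For other threshold gates we meet two obstacles.

\begin{description}
\item[(Obstacle 1)] The order matters for both values of the gate. We must decide whether the two optimization problems have a common solution.
\item[(Obstacle 2)] A conflict between the two problems is not yet a gap between equilibria, since it may affect only the cheaper root value. Moreover, Theorem~\ref{theo:dichotomy} allows neither constants nor gates outside $\cG$.
\end{description}

\subsection{Ways to overcome difficulties}

We use the generalized costs of \cite{SW}, in which the price of a leaf depends on its value. Section~\ref{sec:prelim} shows how to replace subtrees by priced leaves.

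\textbf{Obstacle 1:} In a majority tree, the two prices of each subtree coincide. A majority gate then becomes the search game solved by Lidbetter \cite{Li}. His optimal strategy is nonadaptive, so it serves both values at once. This gives the collapse in Section~\ref{sec:collapse}. When the two prices differ, a gate with heavy and light inputs creates a conflict for fixed orders (Section~\ref{sec:dir}). A conflict for adaptive orders is harder to produce. In Section~\ref{sec:local} we construct a gate whose 1-inputs require early knowledge of a large group of variables, while its 0-inputs require the end of that group to remain unread.

\textbf{Obstacle 2:} A uniform tree acts linearly on pairs of prices. When its matrix is positive, a high power spreads an advantage in one coordinate to both coordinates. Iterating the resulting tree gives a polynomial gap. The Perron vector of the same matrix supplies the unequal prices that we need.

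\section{Definitions and Preliminaries}\label{sec:prelim}

\begin{defi}
A \emph{priced tree} has a pair $(c_0,c_1)$ of positive numbers at each leaf. Querying the leaf costs $c_i$ if its value is $i$. Let $\Omega_i(T)$ be the set of assignments with root value $i$. For an algorithm $A$ and a class $\cX$ of Definition~\ref{defi:classes}, put
\[
C_i(A)=\max_{\omega\in\Omega_i(T)}\mathrm{cost}(A,\omega),\qquad
m_{\cX,i}(T)=\min_{A\in\cX}C_i(A).
\]
We write $C(A)$ and $m_\cX(T)$ for the corresponding pairs. Pairs are column vectors and are compared coordinatewise. An algorithm $A\in\cX$ is \emph{doubly optimal} in $\cX$ if $C(A)=m_\cX(T)$. The tree is \emph{settled} if some RDA has $C(A)=m_\DF(T)$. In this case all four classes have the same pair, which we denote by $m(T)$.
\end{defi}

Each class is compact, so the minima exist. Both $C(A)$ and $m_\cX(T)$ are continuous, nondecreasing and positively homogeneous in the prices. The theorems of the introduction concern the unit prices $(1,1)$. Since $R_\DF(T)\ge\max_i m_{\DF,i}(T)$, we have
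\begin{equation}\label{eq:settled}
A\in\cX\text{ and }C(A)=m_\DF(T)\quad\Longrightarrow\quad R_\cX(T)=R_\DF(T)=\max_i C_i(A).
\end{equation}

Let $G[T_1,\dots,T_n]$ be the tree obtained by substituting $T_j$ for the $j$th leaf of $G$. We write $G[T]$ when all $T_j$ are copies of $T$, and put $G^1=G$ and $G^h=G[G^{h-1}]$. Part (2) of the next lemma is a version, for arbitrary gates, of the replacement argument of \cite{IS}.

\begin{lemm}\label{lemm:sub}
Let $T=G[T_1,\dots,T_n]$, and let $\cX$ be any of the four classes.
\begin{enumerate}
\item Let $A\in\cX$ be an algorithm on $G$, and $A_j\in\cX$ an algorithm on $T_j$. Their composition with independent coins belongs to $\cX$. Its pair is $C(A)$, computed with leaf $j$ priced $C(A_j)$.
\item We have $m_\cX(T)\ge m_\cX(G)$, where leaf $j$ of $G$ is priced $m_\cX(T_j)$.
\item Suppose that each $T_j$ is settled, and price leaf $j$ by $m(T_j)$. Then $m_\cX(T)=m_\cX(G)$, and every pair attained in $\cX$ on $G$ is attained in $\cX$ on $T$.
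\end{enumerate}
\end{lemm}

\begin{proof}
(1) Fix the values $t=(t_1,\dots,t_n)$ of the subtrees. The composition costs
\[
\sum_j\Pr[A\text{ reads }j\text{ on }t]\,\mathrm{cost}(A_j,\omega_j).
\]
Maximize over each $\omega_j\in\Omega_{t_j}(T_j)$ separately, and then over $t$.

(2) Every RDA or RLA on $T$ is a composition as in (1), which proves these two cases. Let $\cX$ be DF or dir. By the minimax theorem, there is a distribution $\mu_j^i$ on $\Omega_i(T_j)$ against which every deterministic algorithm of the class costs at least $m_{\cX,i}(T_j)$.

Given $A\in\cX$ on $T$, define $A'$ on $G$ as follows. Draw all $\omega_j^i\sim\mu_j^i$ independently and simulate $A$. When $A$ enters $T_j$, query $t_j$ and answer the queries of $A$ from $\omega_j^{t_j}$. The algorithm $A'$ is depth-first, and it belongs to dir if $A$ does.

Fix $t$ and $j$, and condition on the coins of $A$ and on the assignments outside $T_j$. This determines whether $A$ enters $T_j$. If it does, it runs there a deterministic algorithm of the class, on an assignment that still has distribution $\mu_j^{t_j}$. The expected cost of $A$ is therefore at least
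\[
\sum_j\Pr[A'\text{ reads }j\text{ on }t]\,m_{\cX,t_j}(T_j).
\]
Maximizing over $t\in\Omega_i(G)$ gives $C_i(A)\ge C_i(A')$.

(3) follows from (1) and (2).
\end{proof}

We identify an input of a single gate with its set of ones. The following fact will be used repeatedly.

\begin{lemm}\label{lemm:unread}
Fix a depth-first decision tree for a gate of type $(k,l)$ and a set $S$ of $k+1$ inputs. On $S$, exactly one element of $S$ is unread. An element $j\in S$ is unread on $S\setminus\{j\}$ if and only if it is this element.
\end{lemm}

\begin{proof}
The run on $S$ stops at its $k$th one. The runs on $S$ and $S\setminus\{j\}$ agree until $j$ is read.
\end{proof}

\section{Collapse of the equilibria}\label{sec:collapse}

\subsection{Single gates}

The first lemma is Lidbetter's solution of the game with $k$ hidden objects \cite{Li}, applied to both values of the gate. We include a short proof.

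\begin{lemm}\label{lemm:maj}
A majority gate of type $(k,k)$ with prices $(r_j,r_j)$ is settled. Both coordinates of its pair equal $e_1(r)-e_{k+1}(r)/e_k(r)$.
\end{lemm}

\begin{proof}
Put $\pi(H)=\prod_{j\in H}r_j$, and choose an input $H$ of size $k$ with probability $\pi(H)/e_k$. Every element of $H$ must be read. By Lemma~\ref{lemm:unread}, the expected price that any decision tree leaves unread is
\[
\frac1{e_k}\sum_{|H|=k}\ \sum_{j\text{ unread on }H}\pi(H\cup\{j\})
=\frac1{e_k}\sum_{|S|=k+1}\pi(S)=\frac{e_{k+1}}{e_k}.
\]
This is the lower bound for the value 1.

For the upper bound, choose a $k$-set $J$ with probability $\pi(J)/e_k$. Put $J$ first, followed by the other inputs in uniformly random order. Fix an input $H$ of size $k$. An element $j\notin H$ is unread exactly when $j\notin J$ and $j$ comes after all of $H\setminus J$. Given $J\not\ni j$, this has probability $1/(|H\setminus J|+1)=1/|S\setminus H|$, where $S=J\cup\{j\}$. The expected unread price is thus
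\[
\frac1{e_k}\sum_{|S|=k+1}\pi(S)\sum_{j\in S\setminus H}\frac1{|S\setminus H|}=\frac{e_{k+1}}{e_k}.
\]
Additional ones can only make an order stop earlier. Exchanging zeros and ones proves both bounds for the value 0, with the same random order.
\end{proof}

For the ternary majority gate we use an idea from stochastic $k$-of-$n$ testing \cite{BDov,SB}: begin with a query that suits both outcomes.

\begin{lemm}\label{lemm:small}
Consider a gate with arbitrary prices. If it has an isolated value or fan-in at most three, some randomized decision tree is doubly optimal in DF. If it is AND, OR, NOT or parity, it is settled.
\end{lemm}

\begin{proof}
If the value $i$ is isolated, every algorithm reads all inputs on $\Omega_i$. Hence an algorithm that minimizes $C_{1-i}$ is doubly optimal. For AND and OR, every decision tree is an order. For NOT and parity, every algorithm reads everything. These four gates are therefore settled.

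The only symmetric gates of fan-in at most three without an isolated value are ternary majority and its negation. It suffices to treat majority. Let $y$ be the input that a decision tree leaves unread on $111$, and $z$ the input that it leaves unread on $000$. By Lemma~\ref{lemm:unread} and its dual, the costs on $\Omega_1$ depend only on $y$, and those on $\Omega_0$ depend only on $z$.

Every pair $(y,z)$ is realized by a decision tree. Read an input outside $\{y,z\}$ first; put $y$ last if the answer is 1, and put $z$ last if it is 0. Now draw $y$ from a distribution minimizing $C_1$, and $z$ independently from one minimizing $C_0$.
\end{proof}

\subsection{Equilibria of trees}

\begin{proof}[Proof of Theorem~\ref{theo:collapse}]
(1) and (2). We show by induction on the height that $T$ is settled. We also show that the two coordinates of $m(T)$ are equal if $T$ has no AND or OR gate.

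Let $T=G[T_1,\dots,T_n]$, where $G$ is the root gate, and price its inputs by $m(T_j)$. If $G$ is a majority gate, no $T_j$ contains AND or OR, so Lemma~\ref{lemm:maj} applies. Otherwise Lemma~\ref{lemm:small} applies. Thus $G$ is settled, and Lemma~\ref{lemm:sub}(3) shows that $T$ is settled with $m(T)=m(G)$. Equality of the coordinates is preserved by majority gates, and also by NOT and parity gates, which add the prices. Now use \eqref{eq:settled}.

(3). We construct inductively an RLA with pair $m_\DF(T)$. Price the inputs of the root gate $G$ by $m_\DF(T_j)$. Compose the algorithm of Lemma~\ref{lemm:small} with the algorithms already constructed on the $T_j$. By Lemma~\ref{lemm:sub}(1) and (2), the resulting RLA has pair $m_\DF(G)\le m_\DF(T)$. Equality holds because an RLA belongs to DF. Again use \eqref{eq:settled}.
\end{proof}

We need one more family of settled trees. A threshold tree is \emph{uniform} if all its leaves have the same depth and nodes of equal depth have the same gate. For a gate $g$ of type $(k,l)$, put
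\[
M_g=\begin{pmatrix} l & \dfrac{(k-1)l}{l+1}\\[2mm] \dfrac{(l-1)k}{k+1} & k\end{pmatrix}.
\]
This is the cost matrix of a uniformly random order \cite[Section 4.1]{Le}. For a uniform tree $U$, let $M_U$ be the product of these matrices from the root downwards.

\begin{lemm}\label{lemm:uniform}
A uniform tree $U$ with all leaves priced $c$ is settled, and $m(U)=M_Uc$.
\end{lemm}

\begin{proof}
By Lemma~\ref{lemm:sub}(3), it suffices to treat one gate, with $n=k+l-1$ inputs. On an input with $w\ge k$ ones, a uniformly random order reads $k$ ones and, on average, $(n-w)k/(w+1)\le(l-1)k/(k+1)$ zeros. Conversely, take a uniformly random input with $k$ ones. By Lemma~\ref{lemm:unread}, every decision tree leaves on average $\binom n{k+1}/\binom nk=(l-1)/(k+1)$ of the $l-1$ zeros unread. The two bounds agree. The value 0 is dual.
\end{proof}

\section{Randomized directional algorithms}\label{sec:dir}

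In this section we prove Theorem~\ref{theo:dichotomy}.

\subsection{Amplification of a gap}

\begin{lemm}\label{lemm:amp}
Let $U$ be a uniform $\cG$-tree whose matrix $M=M_U$ is positive, and let $u$ be a positive right eigenvector of $M$. Let $G$ be a $\cG$-tree with all leaves priced $u$, and let $\cX,\cY$ be two of the four classes. Suppose that some $A\in\cX$ satisfies $C(A)\le m_\cY(G)$, strictly in at least one coordinate. Then $R_\cX\ll R_\cY$ over $\cG$, with unit prices.
\end{lemm}

\begin{proof}
By Perron's theorem, $\lambda^{-r}M^r\to uv^{\mathsf T}$, where $\lambda$ is the eigenvalue of $u$ and $v$ is positive. The hypothesis gives $v^{\mathsf T}C(A)<v^{\mathsf T}m_\cY(G)$. For large $r$, there are therefore numbers $0<\alpha<\beta$ with
\[
M^rC(A)\le\alpha u,\qquad M^rm_\cY(G)\ge\beta u.
\]
Put $F=U^r[G]$. By Lemmas~\ref{lemm:sub} and \ref{lemm:uniform}, $F$ has an algorithm in $\cX$ with pair at most $\alpha u$, and $m_\cY(F)\ge\beta u$.

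By Lemma~\ref{lemm:sub} and induction, $F^h$ has an algorithm in $\cX$ with pair at most $\alpha^hu$, and $m_\cY(F^h)\ge\beta^hu$. Replacing $u$ by unit prices changes costs by a factor bounded independently of $h$. Hence $R_\cY(F^h)/R_\cX(F^h)$ is at least a constant times $(\beta/\alpha)^h$, while $|F^h|=|F|^h$.
\end{proof}

\subsection{Heavy and light inputs}

Let $g$ have type $(k,l)$ with $2\le k\le l$, and let $u=(u_0,u_1)$ satisfy $u_0>u_1>0$. Let $G$ be the gate $g$ with $l$ \emph{heavy} inputs priced $u$ and $k-1$ \emph{light} inputs priced $\varepsilon u$. An order is \emph{heavy-first} if all heavy inputs precede all light ones.

Let $z\in\Omega_0(G)$ assign 0 to the heavy inputs and 1 to the light inputs. Changing one heavy input of $z$ to 1 gives an assignment $y\in\Omega_1(G)$. Put $m=m_\dir(G)$.

\begin{lemm}\label{lemm:heavy}
For all sufficiently small $\varepsilon>0$, the following hold.
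\begin{enumerate}
\item We have $m_0=lu_0$. On $z$, heavy-first orders cost $m_0$, and all other orders cost more.
\item On $y$, every heavy-first order costs more than $m_1$.
\item Some RLA $A$ on $G$ has $C(A)\le m$.
\item We have $m_\dir(g[G])\ge M_gm$, strictly in coordinate $0$.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) If some heavy input is 1, the total price of all inputs is at most
\begin{equation}\label{eq:slack}
(l-1)u_0+u_1+(k-1)\varepsilon u_0\le lu_0.
\end{equation}
If all heavy inputs are 0, a heavy-first order costs $lu_0$. Hence $m_0\le lu_0$. On $z$, every order reads all heavy inputs, and an order that is not heavy-first also reads a light input.

(2) The heavy inputs of $y$ contain fewer than $k$ ones and fewer than $l$ zeros. A heavy-first order thus costs at least $(l-1)u_0+u_1$ on $y$.

Consider instead reading the light inputs first, and then the heavy inputs in uniformly random order. On a 1-input, some number $j$ of heavy ones is still needed, where $1\le j\le k$. The expected cost of the heavy inputs is at most
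\[
ju_1+\frac{(l-j)j}{j+1}u_0=(l-1)u_0+u_1-\Bigl[(j-1)(u_0-u_1)+\frac{l-j}{j+1}u_0\Bigr].
\]
The bracket is positive for $1\le j\le l$, because $l\ge2$. So $m_1<(l-1)u_0+u_1$ for small $\varepsilon$.

(3) Take a random order with $C_1=m_1$. Follow it, but skip light inputs until the first heavy 1 appears. Then read the skipped inputs and resume the order, stopping as soon as the gate is determined.

On a 1-input, the original order cannot stop before the first heavy 1, since there are only $k-1$ light inputs. The new algorithm therefore reads no additional input, and $C_1\le m_1$. If all heavy inputs are 0, it pays $lu_0$. On every other 0-input, \eqref{eq:slack} applies.

(4) The weak inequality follows from Lemmas~\ref{lemm:sub}(2) and \ref{lemm:uniform}. Suppose that some $X\in\dir$ on $g[G]$ has
\[
C_0(X)=(M_gm)_0=lm_0+\frac{(k-1)l}{l+1}m_1.
\]
Choose $l$ copies of $G$ uniformly at random and assign $z$ to them. Assign to the other copies independent samples from a distribution $\mu$ on $\Omega_1(G)$. Every directional algorithm evaluates all $l$ chosen copies and, on average, $(k-1)l/(l+1)>0$ other copies.

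First let $\mu$ be a minimax distribution, against which every order costs at least $m_1$. Every directional algorithm then costs at least $(M_gm)_0$. Each copy receives $z$ with positive probability, so by (1) equality requires a heavy-first order in every copy. Thus all algorithms in the support of $X$ have this property. Now let $\mu$ be concentrated on $y$. By (2), $X$ costs more than $(M_gm)_0$, a contradiction.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{theo:dichotomy}]
Assertion (1) is contained in Theorem~\ref{theo:collapse}.

In case (2), $\cG$ contains a gate $g$ that is neither AND nor OR, and a gate $g'$ that is not a majority gate. If $g$ is not a majority gate, take $g'=g$. Complementing all values exchanges the two entries of every type and preserves the equilibria. We may therefore assume that the types $(k,l)$ of $g$ and $(k',l')$ of $g'$ satisfy
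\[
2\le k\le l,\qquad k'<l'.
\]

Put $U=g'[g]$. The matrix $M=M_{g'}M_g$ is positive, since $M_g$ is positive and $M_{g'}$ has a positive diagonal. Let $\lambda>1$ be its Perron eigenvalue, with positive right eigenvector $u$.

\medskip\noindent\textbf{Claim.} We have $u_0>u_1$.

For any gate $f$ of type $(p,q)$ and any pair $c$,
\[
(M_fc)_0-(M_fc)_1=(p+q)\Bigl(\frac{c_0}{p+1}-\frac{c_1}{q+1}\Bigr).
\]
Hence $M_g$ preserves the condition $c_0\ge c_1>0$, and $M_{g'}$ turns it into $c_0>c_1>0$. The vector $\lambda^{-r}M^r(1,1)^{\mathsf T}$ tends to a positive multiple of $u$, so $u_0\ge u_1$. One more application of $M$ proves the claim.

\medskip
Apply Lemma~\ref{lemm:heavy} with this $u$ and with $\varepsilon=\lambda^{-s}$ for large $s$. On $g[G]$, use a uniformly random order at the root and the algorithm of part (3) in each copy of $G$. This RLA has pair at most $M_gm$. By part (4), its pair is at most $m_\dir(g[G])$, strictly in coordinate 0.

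Multiply all prices by $\lambda^s$. The light leaves are now priced $u$, and the heavy leaves $\lambda^su$. Replace each heavy leaf by $U^s$ with leaves priced $u$. This tree is settled with pair $\lambda^su$, so Lemma~\ref{lemm:sub}(3) preserves the comparison. Lemma~\ref{lemm:amp} now gives $d_\loc\ll R_\dir$ over $\cG$. The other assertions follow from \eqref{eq:chain}.
\end{proof}

\section{Randomized local algorithms}\label{sec:local}

In this section we prove Theorem~\ref{theo:local}. A price $(c_0,c_1)$ is \emph{admissible} if $1/2\le c_1/c_0\le2$.

\subsection{From a conflict to a gap}

\begin{lemm}\label{lemm:realize}
For each admissible price $c$, there are AND--OR trees $T_N$ with unit prices such that $m(T_N)/N\to c$.
\end{lemm}

The proof is in the Appendix.

\begin{lemm}\label{lemm:conflict}
Let $(\cX,\cY)$ be $(\dir,\mathrm{RDA})$ or $(\DF,\mathrm{RLA})$. Suppose that some threshold tree $G$ with admissible prices has no doubly optimal algorithm in $\cY$. Then $R_\cX\ll R_\cY$ over a finite set of threshold gates.
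\end{lemm}

\begin{proof}
Put $m=m_\cY(G)$. Let $G'$ be the OR of $G$ and a new leaf $x$ priced $(2L,L)$. An algorithm in $\cY$ on $G'$ consists of an algorithm on $G$, with pair $c$ say, and a probability $p$ of evaluating $G$ first. Its worst costs for $(G,x)=(1,0),(0,1),(1,1)$ are, respectively,
\begin{equation}\label{eq:three}
c_1+2L(1-p),\qquad L+pc_0,\qquad pc_1+L(1-p).
\end{equation}
Taking $c_0=m_0$ and $p=1/2+c_1/(2L)$ shows that
\[
m_{\cY,1}(G')\le L+m_0/2+O(1/L).
\]
For each $L$, choose $(c,p)$ attaining $m_{\cY,1}(G')$. The first two costs in \eqref{eq:three} give $p\ge1/2-O(1/L)$ and $pc_0\le m_0/2+O(1/L)$. Since $c_0\ge m_0>0$, we get $p\to1/2$ and $c_0\to m_0$ as $L\to\infty$. If $c_1=m_1$ for arbitrarily large $L$, compactness gives a doubly optimal algorithm on $G$. We can therefore fix $L$ such that $c_1>m_1$, $0<p<1$, and the third cost is below $L$.

Modify the algorithm so that, whenever $G$ comes second, it uses an algorithm with $C_1=m_1$ there. The result belongs to $\cX$, because $\cX$ is convex and contains $\cY$. The first cost in \eqref{eq:three} strictly decreases. The other two are unchanged, since $G$ is evaluated second only when $x=0$. Decreasing $p$ slightly now gives $A\in\cX$ with $C_1(A)<m_{\cY,1}(G')$.

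Let $G''$ be the AND of $r$ copies of $G'$. The matrix of this gate maps a pair $c$ to $(c_0+(r-1)c_1/2,\ rc_1)$. For large $r$, Lemmas~\ref{lemm:sub} and \ref{lemm:uniform} thus give an algorithm in $\cX$ whose pair is strictly below $m_\cY(G'')$ in both coordinates.

Both strict inequalities survive scaling and small changes of the prices. By Lemmas~\ref{lemm:realize} and \ref{lemm:sub}(3), they survive the replacement of all leaves by suitable AND--OR trees with unit prices. Finally, apply Lemma~\ref{lemm:amp}, taking for $U$ the ternary majority gate and $u=(1,1)$.
\end{proof}

\subsection{A gate without a doubly optimal algorithm}

\begin{prop}\label{prop:gate}
There is a threshold gate with admissible prices on which no randomized decision tree is doubly optimal.
\end{prop}

\begin{proof}
We choose a large number $a$, then a large integer $N$, and then an integer $s$ that is large compared with $N$. Constants in $O(\cdot)$ may depend on $a$, but not on $N$ or $s$. A number $\theta$ close to 3, depending only on $a$, is defined in Step 1. The inputs form three groups.
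\begin{center}
\begin{tabular}{|c|c|c|}
\hline
group & number of inputs & price\\
\hline
$\gB$ & $3$ & $(3a,\ 2a-11)$\\
$\gD$ & $N$ & $(72/N,\ 72/N)$\\
$\gW$ & $s^2$ & $(10,\ 10+\theta)$\\
\hline
\end{tabular}
\end{center}
The gate has type $(k,l)=(s^2-s+3,\ N+s+1)$. All prices are admissible for large $a$. Let $m$ be its pair for the class DF.

An assignment has \emph{profile} $(t,i,w)$ if it has $t$ ones in $\gB$, $i$ ones in $\gD$, and $w$ \emph{zeros} in $\gW$. Its \emph{level} $j=w-s+3$ is the number of ones needed outside $\gW$ for the value 1. Put $\Gamma=10s^2+\theta k+6a+50$. If the assignment has exactly $k$ ones, then $i=j-t$, and the total price of all inputs is
\begin{equation}\label{eq:total}
\Gamma-j\theta+(3-t)a+22-11t.
\end{equation}
For $q=(q_1,q_2,q_3)$, put $q_0=1$ and $q_4=0$. For $0\le t\le\min(3,j)$, define
\begin{equation}\label{eq:P}
P_{j,t}(q)=(3-t)a+22-11t-\frac{3a(3-t)}{t+1}(1-q_{t+1})-\frac{72}{j-t+1}q_t.
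\end{equation}
Explicitly,
\begin{align*}
P_{j,0}&=22+3a(3q_1-2)-\frac{72}{j+1},&
P_{j,1}&=11+a(3q_2-1)-\frac{72q_1}{j},\\
P_{j,2}&=aq_3-\frac{72q_2}{j-1},&
P_{j,3}&=-11-\frac{72q_3}{j-2}.
\end{align*}

\medskip\noindent\textbf{Step 1: An upper bound on $m_1$.}
Order each group uniformly at random, and always stop once the gate is determined. First read $\gW$. If the gate is still undetermined, the level $j$ is now known. Draw $\tau\in\{0,1,2,3\}$ with $\Pr[\tau\ge t]=q_t$, where $q$ depends on $j$. Read $\gB$ until $\tau$ ones are found or $\gB$ is exhausted. Then read $\gD$, and finally the rest of $\gB$. A similar switching rule appears in the two-box game of Lidbetter and Lin \cite{LL}.

Consider an assignment of level $j\ge1$ with exactly $k$ ones, $t$ of them in $\gB$. If $\tau\le t$, nothing in $\gB$ is read after its last one; for $t=0$ this means that nothing in $\gB$ is read. This saves $3a(3-t)/(t+1)$ on average. If $\tau\ge t$, the same holds for $\gD$, which saves
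\[
\frac{72}{N}\cdot\frac{N-(j-t)}{j-t+1}\ge\frac{72}{j-t+1}-\frac{72}{N}.
\]
The expected cost is therefore at most
\begin{equation}\label{eq:upperP}
\Gamma-j\theta+P_{j,t}(q)+72/N.
\end{equation}
Every other 1-input of level $j\ge1$ costs at most as much as one of these assignments; see the Appendix. A 1-input of level $j\le0$ costs at most $10s^2+\theta k=\Gamma-6a-50$.

We now choose $q$ for each level.
\begin{itemize}
\item For $j=4$, put $q_3=0$ and solve the linear equations $P_{4,0}=P_{4,1}=P_{4,2}$. After division by $a$, they converge to a nonsingular system with solution $(q_1,q_2)=(2/3,1/3)$. So for large $a$ they define a distribution of $\tau$. The common value $V_4=-24q_2$ tends to $-8$, and $P_{4,3}=-11<V_4$.
\item For $j=3$, put $q=(0.32,\ 0.32,\ 1/(2a))$. Let $V_3=P_{3,3}=-11-36/a$. Note that $P_{3,2}=-11.02$.
\item For all other $j\ge1$, put $q=(0.32,\ 0.32,\ 0)$. Then $P_{j,2}=-23.04/(j-1)$ and $P_{j,3}=-11$, whenever these are defined.
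\end{itemize}
Define $\theta=V_4-V_3$, which tends to 3. We claim that, for large $a$,
\[
P_{j,t}\le V_4+(j-4)\theta\qquad\text{for all }j\ge1\text{ and all }t.
\]
The right side increases with $j$ and tends to $3j-20$. The case $j=4$ holds by construction. For $j\ne4$ and $t\le1$, we have $P_{j,t}\le22-0.04a$, which suffices. For $j=3$, the right side is $V_3$, and $V_3\ge-11.02$ for large $a$. For $j=2,5,6$, the largest remaining values on the left are $-23.04$, $-5.76$, $-4.608$, and the limits on the right are $-14$, $-5$, $-2$. For $j\ge7$, the left side is negative and the right side is positive.

Fix such an $a$. Since $V_4-4\theta=V_3-3\theta$, we have proved
\begin{equation}\label{eq:m1}
m_1\le\Gamma-j\theta+V_j+72/N\qquad(j=3,4).
\end{equation}

\medskip\noindent\textbf{Step 2: What optimality for the value 1 requires.}
From now on, suppose that $X$ is doubly optimal. Assignments of a given profile are drawn uniformly.

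Consider a profile with $k$ ones, and a group of size $n'$ that contains $b<n'$ of them. Changing a random zero of the group to 1 produces a uniform assignment with $b+1$ ones in the group, and the changed input is uniform among these ones. By Lemma~\ref{lemm:unread}, the expected number of unread zeros in the group is
\begin{equation}\label{eq:group}
\frac{n'-b}{b+1}\cdot\Pr[\text{on the changed assignment, the unread one is in the group}].
\end{equation}
In particular, at levels 3 and 4 the expected unread price in $\gW$ is $O(1/s)$.

Let $f$ be the expected fraction of $\gD$ that is unread on profile $(3,0,s)$. By \eqref{eq:total}, the expected cost on this profile is at least $\Gamma-3\theta-11-72f-O(1/s)$. Comparison with \eqref{eq:m1} gives $f\ge1/(2a)-O(1/N)$. Put $\eta=1/(8a)$. For large $N$ we have $f\ge2\eta$, so at least $\eta N$ inputs of $\gD$ remain unread with probability at least $\eta$.

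Let $E$ be the event that $X$ makes a third query to $\gB$, and that at least $\eta N$ inputs of $\gD$ are unread at that moment. On profile $(3,0,s)$ all of $\gB$ must be read. Hence
\begin{equation}\label{eq:E}
\Pr[E]\ge\eta\qquad\text{on profile }(3,0,s).
\end{equation}

Next, let $\hat q_t$ be the probability that the unread one lies outside $\gB$ on profile $(t,5-t,s+1)$, which has $k+1$ ones. By \eqref{eq:total}, \eqref{eq:P} and \eqref{eq:group}, the expected cost on profile $(t,4-t,s+1)$ is at least $\Gamma-4\theta+P_{4,t}(\hat q)-O(1/s)$. Thus \eqref{eq:m1} gives
\[
P_{4,t}(\hat q)\le V_4+O(1/N)\qquad(t=0,1,2).
\]
Choose positive weights $\kappa_0,\kappa_1,\kappa_2$ with sum 1 such that $9a\kappa_0=18\kappa_1$ and $3a\kappa_1=24\kappa_2$. In $\sum_{t\le2}\kappa_tP_{4,t}(q)$, the coefficients of $q_1$ and $q_2$ vanish. By the definition of $V_4$, this sum equals $V_4+\kappa_2aq_3$ for every $q$. Therefore $\hat q_3=O(1/N)$, that is,
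\begin{equation}\label{eq:rare}
\Pr[X\text{ reads all of }\gB]=O(1/N)\qquad\text{on profile }(3,2,s+1).
\end{equation}

\medskip\noindent\textbf{Step 3: What optimality for the value 0 requires.}
On a uniform assignment of a fixed profile, the successive answers from a group are samples without replacement. We may thus generate the run from three independent, uniformly shuffled words, one for each group. Each query to a group receives the next letter of its word.

To bound $m_0$, read $\gB$ and $\gD$ first, and then $\gW$ in uniformly random order. If there are $b$ ones outside $\gW$, then $w=s+b-2$ zeros of $\gW$ are needed, where $0\le b\le N+3$. On a 0-input, the expected number of ones read in $\gW$ is at most
\[
s^2-w-\frac{s^2-w}{w+1}\le s^2-2s+O(N).
\]
Hence $m_0\le10s+(10+\theta)(s^2-2s)+O(N)$.

Now run $X$ on profile $(2,0,s)$. It has exactly $l$ zeros, and all of them must be read. Let $\nu$ be the number of letters of the $\gW$-word that remain unread. Let $\rho$ be the number of letters after its last zero. Then $\nu\le\rho$, and $\mathbb E\rho=(s^2-s)/(s+1)\le s$. The expected cost is at least $10s+(10+\theta)(s^2-s-\mathbb E\nu)$. Since $C_0(X)=m_0$, we obtain
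\begin{equation}\label{eq:tail}
\mathbb E[\rho-\nu]=O(N).
\end{equation}
This remains true conditional on the $\gB$-word being $110$, an event of probability $1/3$.

\medskip\noindent\textbf{Step 4: The two requirements conflict.}
The runs with $\gB$-words $111$ and $110$ agree until the third query to $\gB$ is answered. So \eqref{eq:E} also holds for the $\gB$-word $110$, the $\gD$-word $0^N$, and a uniform $\gW$-word with $s$ zeros.

Put $h=\lceil\eta s/8\rceil$. A union bound gives $\Pr[\rho<2h]\le2h/s\le\eta/4+2/s$. By \eqref{eq:tail} and Markov's inequality, $\Pr[\rho-\nu>h]=O(N/s)$. For large $s$, the following therefore holds with probability at least $\eta/2$:
\begin{quote}
$(*)$ The event $E$ occurs, and the last $h$ letters of the $\gW$-word are ones that are unread when the third query to $\gB$ is made.
\end{quote}
Whether $(*)$ holds does not depend on the third letter of $\gB$, so we return to the word $111$.

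Fix the coins of $X$. In a $\gW$-word satisfying $(*)$, change any one of the last $h$ letters to 0. The event $E$ still occurs. All words obtained in this way are distinct, because the changed letter is the last zero of the new word. The uniform probability of a word with $s+1$ zeros is that of a word with $s$ zeros multiplied by
\[
\binom{s^2}{s}\Big/\binom{s^2}{s+1}=\frac{s+1}{s^2-s}\ge\frac1s.
\]
Averaging over the coins, we get $\Pr[E]\ge(\eta/2)(h/s)\ge\eta^2/16$ on profile $(3,0,s+1)$.

Finally, replace the $\gD$-word by an independent uniform word with two ones. For large $N$, both ones lie in its last $\lceil\eta N\rceil$ positions with probability at least $\eta^2/2$. In that case, a run in which $E$ occurs is unchanged up to the third query to $\gB$. Thus $X$ reads all of $\gB$ with probability at least $\eta^4/32$ on profile $(3,2,s+1)$. Since $\eta$ depends only on $a$, this contradicts \eqref{eq:rare} for large $N$.
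\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:local}]
On a single gate, the classes RLA and DF coincide. Proposition~\ref{prop:gate} and Lemma~\ref{lemm:conflict} therefore give $R_\DF\ll d_\loc$ over a finite set of threshold gates.

Next take the gate of Lemma~\ref{lemm:heavy} with $k=l=2$ and $u=(3,2)$. Its prices are admissible. By parts (1) and (2) of that lemma, a random order with $C_0=m_0$ is always heavy-first, and so has $C_1>m_1$. Hence no RDA is doubly optimal, and Lemma~\ref{lemm:conflict} gives $R_\dir\ll d$ over a finite set of threshold gates. Take the union of the two sets.
\end{proof}

\section{Concluding remarks}

By Theorem~\ref{theo:dichotomy}, even a weak approximate collapse forces the exact one.

\begin{coro}
For a set $\cG$ of threshold gates, the following are equivalent.
\begin{enumerate}
\item $R_\DF(T)=d(T)$ for all $\cG$-trees.
\item $R_\dir(T)\le|T|^{o(1)}R_\DF(T)$ for $\cG$-trees, as $|T|\to\infty$.
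\item $\cG$ contains only AND and OR gates, or only majority gates.
\end{enumerate}
\end{coro}

On the complete ternary majority tree of height $h$, Theorem~\ref{theo:collapse} gives $R_\DF=(8/3)^h$, while $R=O(2.65^h)$ \cite{MNS}. Combining this with Theorems~\ref{theo:dichotomy} and \ref{theo:local}, we obtain the following.

\begin{coro}
There is a finite set of threshold gates over which each of the five inequalities in \eqref{eq:chain} can be replaced by $\ll$. The witnessing trees may differ from one inequality to another.
\end{coro}

The lower bound of \cite{BD} shows that no exponent $\delta$ in these separations exceeds $0.247$. We leave open the best exponents, and also the classification of the sets of threshold gates for which $R_\DF=d_\loc$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lemm:realize}}

For $x,y\ge0$, not both zero, let $T_N$ be the AND of two subtrees: an OR of $\lfloor2xN\rfloor+2$ leaves and an AND of $\lfloor2yN\rfloor+2$ leaves. By Lemma~\ref{lemm:uniform}, the pairs of these subtrees, divided by $N$, tend to $(2x,x)$ and $(y,2y)$. By Lemmas~\ref{lemm:small} and \ref{lemm:sub}(3), $T_N$ is settled and $m(T_N)/N\to\varphi(x,y)$. Here $\varphi(x,y)$ is the pair of a binary AND gate with these two prices, where we allow zero prices.

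The map $\varphi$ is continuous and positively homogeneous, and both its coordinates are positive. Moreover, $\varphi(1,0)=(2,1)$ and $\varphi(0,1)=(1,2)$. By the intermediate value theorem and scaling, every admissible price is a value of $\varphi$. \qed

\subsection{Inputs with more than $k$ ones in Step 1}

Fix the orders of the groups and the number $\tau$. Consider a 1-input of level $j\ge1$ with $t$ ones in $\gB$ and $i$ ones in $\gD$, and put $\tau'=\min(\tau,j)$. The algorithm reads all of $\gW$. It reads $\gB$ up to its $\max(\tau',j-i)$th one, and $\gD$ up to its $\max(j-\tau',j-t)$th one. A group with fewer ones than the stated index is read completely, and the index 0 means that nothing is read.

Keep the $j$ most expensive ones outside $\gW$, and change the other ones outside $\gW$ to zeros. The new assignment has level $j$ and exactly $k$ ones. Neither index decreases, and the $r$th one of a group can only move later or disappear. Hence every zero read in the old run is also read in the new run. Both runs read exactly $j$ ones outside $\gW$, and the new run reads the most expensive ones. The old cost is therefore at most the new cost. The new assignment does not depend on the orders or on $\tau$, so \eqref{eq:upperP} for the new assignment bounds the expected cost on the old one. \qed

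\end{document}
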